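\documentclass[final,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]
\newcommand{\cR}{\mathcal R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cV}{\mathcal V}

\begin{document}
\begin{frontmatter}
\title{Pointwise null controllability for degenerate singular operators:\\ controllable data at every time and arithmetic of the minimal time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We study the equation $u_t-(x^\alpha u_x)_x-\mu x^{\alpha-2}u=\delta_b h(t)$ on $(0,1)$, for $0\le\alpha<2$ and $\mu\le(1-\alpha)^2/4$. For every interior point $b$ and every $T>0$, including the minimal time and the times below it, we characterize the $L^2$ data that can be driven to zero. With $(\lambda_k,\Phi_k)$ the eigenpairs, null controllability at time $T$ holds if and only if $\sup_k e^{\pi k-\lambda_kT}/|\Phi_k(b)|$ is finite. This supremum is the control cost up to constant factors, for $T$ away from $0$ and $b$ away from the endpoints. We then prove a dichotomy. If $b^{1-\alpha/2}$ is rational, the equation is null controllable in every time for all $\mu$ outside a closed countable set. If it is irrational, the minimal time vanishes outside a set of $\mu$ of Hausdorff dimension zero, but it is infinite for a residual set of $\mu$ and takes every finite positive value, both with and without controllability at that time.
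\end{abstract}
\end{frontmatter}

\section{Introduction}

This paper deals with the control, from one interior point, of a parabolic equation whose diffusion may vanish and whose potential may blow up at $x=0$. Given
\begin{equation}\label{par}
\alpha\in[0,2)\quad\text{and}\quad \mu\le\mu(\alpha):=(1-\alpha)^2/4,
\end{equation}
a time $T>0$ and a point $b\in(0,1)$, the system is
\begin{equation}\label{pb}
\begin{cases}
u_t-(x^\alpha u_x)_x-\dfrac{\mu}{x^{2-\alpha}}u=\delta_b\,h(t), &(t,x)\in(0,T)\times(0,1),\\
u(t,1)=0, & t\in(0,T),\\
u(0,x)=u_0(x), & x\in(0,1),
\end{cases}
\end{equation}
with real $u_0\in L^2(0,1)$ and $h\in L^2(0,T)$. At $x=0$ we impose the Friedrichs condition, which for $\alpha<1$ is the Dirichlet condition of \cite{ES}. Assumption \eqref{par} is in force throughout. We set
\[
\kappa=\frac{2-\alpha}{2},\qquad \nu=\frac1\kappa\sqrt{\mu(\alpha)-\mu},\qquad y=b^\kappa,
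\]
and write $j_1<j_2<\cdots$ for the positive zeros of the Bessel function $J_\nu$. The eigenvalues and normalized eigenfunctions are
\[
\lambda_k=\kappa^2j_k^2,\qquad \Phi_k(x)=\frac{\sqrt{2\kappa}}{|J_\nu'(j_k)|}\,x^{\frac{1-\alpha}2}J_\nu(j_kx^\kappa),\qquad k\ge1,
\]
and $u_k^0=\int_0^1u_0\Phi_k\,dx$. The heat equation has $\nu=1/2$ and $y=b$.

\begin{definition}[Null controllable datum]
A datum $u_0$ is null controllable at time $T$ if some $h\in L^2(0,T)$ gives $u(T)=0$. Its cost $\mathbf c_T(u_0)$ is the least norm of such a control, and is $+\infty$ if there is none.
\end{definition}

\begin{definition}[Null controllability]
Equation \eqref{pb} is null controllable at time $T$ if every $u_0\in L^2(0,1)$ is. By the closed graph theorem, this means that the cost $\mathbf C(T,b)=\sup_{\|u_0\|=1}\mathbf c_T(u_0)$ is finite.
\end{definition}

\subsection{Background and motivations}

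Dolecki \cite{Dol} discovered that pointwise control of the heat equation may require a positive time. Allal and Salhi \cite{AS} treated the degenerate case $\mu=0$, and Eddargani and Sbai \cite{ES} the case $\alpha\in[0,1)$, $\mu\le\mu(\alpha)$. The latter proved that approximate controllability is equivalent to
\begin{equation}\label{H1}
\cZ:=\{k\ge1:\ \Phi_k(b)=0\}=\emptyset.\tag{H1}
\end{equation}
Under \eqref{H1}, they showed that null controllability holds for $T>T_0$ and fails for $T<T_0$, where
\[
T_0=\limsup_{k\to\infty}\frac{-\log|\Phi_k(b)|}{\lambda_k}\in[0,+\infty].
\]
This leaves three questions. What happens at $T=T_0$? Which data are controllable when $T\le T_0$? What is the value of $T_0$ for given $b$, $\alpha$ and $\mu$?

On the first two questions, the general theory of \cite{ABGT,BBM} computes minimal times, in \cite{BBM} also for a single datum, without deciding the endpoint. For a different system, a cascade of heat equations, Lhachemi, Prieur and Tr\'elat \cite{LPT} enclose the controllable data between two spectral spaces whose weights differ by $e^{O(k)}$. Lissy \cite{Lis} studied the cost near the minimal time for controls with a fixed profile. For abstract diagonal systems, Jacob and Partington \cite{JP} express controllability of all data by a Carleson measure condition, through McPhail's interpolation theorem. Such a condition involves sums over many modes, and in general it cannot be tested one mode at a time (Remark \ref{profile}).

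On the third question, the picture for the heat equation is classical \cite{Dol,ABGT,Let}. Rational points violate \eqref{H1}, irrational algebraic points have $T_0=0$, and every value of $T_0$ occurs. When $\nu\ne1/2$, fractions are replaced by the ratios $j_m/j_k$, and Liouville's inequality no longer applies. Wang, Kakehi, Gonzalez and Christensen \cite{WKGC} proved that the numbers approximated to every polynomial order by these ratios form an uncountable dense null set. It follows that $T_0=0$ for almost every $b$, but this says nothing about a given point.

\subsection{Main results}

We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ for $A\lesssim B\lesssim A$. The constants in these relations depend only on $\alpha$, $\mu$, a compact set $\mathcal K\subset(0,1)$ containing $b$, and a lower bound $T_1>0$ for $T$. Let $\cV=\{1,2,\dots\}\setminus\cZ$. For $k\in\cV$ put
\[
w_k=\frac{e^{\pi k-\lambda_kT}}{|\Phi_k(b)|},\qquad
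\sigma_k=\prod_{l\in\cV\setminus\{k\}}\frac{\lambda_l+\lambda_k}{\lambda_l-\lambda_k},\qquad
g_k=\frac{\lambda_k\sigma_ke^{-\lambda_kT}}{\Phi_k(b)}\,u_k^0,
\]
and let $w_k=+\infty$ for $k\in\cZ$. In Section \ref{sec:res} we define a set of \emph{resonant} indices, for which $0<|\Phi_k(b)|\lesssim k^{-4}$, and split it into finite \emph{blocks} $G$. The blocks do not depend on $T$ or $u_0$, and they have at most two elements if $\nu\neq1/2$. Set
\[
S_T(u_0)^2=\sum_G\ \sum_{k,l\in G}\frac{g_kg_l}{\lambda_k+\lambda_l}\in[0,+\infty];
\]
each inner sum is nonnegative.

\begin{theorem}\label{data}
Assume \eqref{par}, and let $b\in(0,1)$ and $T>0$. A datum $u_0\in L^2(0,1)$ is null controllable at time $T$ if and only if $u_k^0=0$ for all $k\in\cZ$ and $S_T(u_0)<\infty$. In that case
\begin{equation}\label{equiv}
\mathbf c_T(u_0)+e^{-\lambda_1T}\|u_0\|\asymp S_T(u_0)+e^{-\lambda_1T}\|u_0\|.
\end{equation}
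Suppose moreover that $\nu\in\mathbb Q\setminus\{1/2\}$, or that $\nu=1/2$, \eqref{H1} holds and $T_0<\infty$. Then $S_T(u_0)<\infty$ is equivalent to
\begin{equation}\label{diag}
\sum_{k\in\cV}\frac{e^{2\pi k-2\lambda_kT}}{\Phi_k(b)^2}\,(u_k^0)^2<\infty.
\end{equation}
\end{theorem}

\begin{theorem}\label{crit}
Assume \eqref{par}, and let $b\in(0,1)$ and $T>0$. Equation \eqref{pb} is null controllable at time $T$ if and only if
\[
\inf_{k\ge1}\ |\Phi_k(b)|\,e^{\lambda_kT-\pi k}>0.
\]
More precisely, $\mathbf C(T,b)\asymp\sup_{k\ge1}w_k$, uniformly for $b\in\mathcal K$ and $T\ge T_1$.
\end{theorem}

Since $k=o(\lambda_k)$, Theorem \ref{crit} contains \cite[Theorem 1.2]{ES}. It also decides the case $T=T_0$, for the heat equation among others. The next two theorems concern the value of $T_0$.

\begin{theorem}\label{dich}
Fix $\alpha\in[0,2)$ and $b\in(0,1)$, and let $\mu$ range over $(-\infty,\mu(\alpha)]$.
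\begin{enumerate}[label=(\roman*)]
\item Let $y=p/q$ with positive integers $p,q$. Then $T_0=0$ for every $\mu$ satisfying \eqref{H1}, and \eqref{H1} holds outside a closed countable set of $\mu$. Condition \eqref{H1} holds whenever
\[
0<|\nu-\tfrac12|\le\tfrac2q\qquad\text{or}\qquad \nu\in\{\tfrac32,\tfrac52,\tfrac72,\dots\}.
\]
\item Let $y$ be irrational. Then:
\begin{enumerate}[label=(\alph*)]
\item \eqref{H1} holds and $T_0=0$ outside a set of $\mu$ of Hausdorff dimension zero;
\item \eqref{H1} holds and $T_0=+\infty$ on a residual set of $\mu$;
\item for each $\tau\in(0,\infty)$, every nonempty open interval of the range contains uncountably many $\mu$ with \eqref{H1} and $T_0=\tau$ for which \eqref{pb} is null controllable at time $\tau$, and uncountably many for which it is not.
\end{enumerate}
\end{enumerate}
\end{theorem}

For a Baire generic potential, the classical rule is therefore reversed: a prescribed point with $y$ rational controls the equation in every time, and a prescribed point with $y$ irrational controls it in none.

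\begin{theorem}\label{fixed}
Fix $\alpha$ and $\mu$ satisfying \eqref{par}.
\begin{enumerate}[label=(\roman*)]
\item Let $\nu\ne1/2$. Suppose that $y$ is rational, or that $y$ is a quadratic irrational and $\nu\in\mathbb Q(y)$. Then $\liminf_k k|\Phi_k(b)|>0$. Hence $\cZ$ is finite, and every $u_0$ with $u_k^0=0$ on $\cZ$ is null controllable at every time $T>0$.
\item Statements (a), (b), (c) of Theorem \ref{dich} hold with $b\in(0,1)$ as the variable in place of $\mu$.
\end{enumerate}
\end{theorem}

\begin{example}
By Theorem \ref{dich}(i), equation \eqref{pb} is null controllable at every time in each of these cases:
\begin{itemize}
\item $\alpha=0$, $b=1/2$ and $\mu\in[-2,1/4]\setminus\{0\}$;
\item $\alpha=0$, $\mu=-\ell(\ell+1)$ for an integer $\ell\ge1$, and $b$ rational;
\item $\mu=0$, $\alpha\in(0,1]$ and $b=2^{-2/(2-\alpha)}$.
\end{itemize}
\end{example}

\begin{remark}
For a given $\nu\ne1/2$, we do not determine $T_0$ when $y$ is algebraic of degree at least three. This includes the two numerical examples of \cite{ES}. Nor do we decide \eqref{H1} at every rational or quadratic $y$.
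\end{remark}

The main new point is that, for $\nu\ne1/2$, resonant indices give lattice points very close to a strictly convex or concave curve. Jarn\'ik's triangle argument \cite{Jar} then shows that they are sparse, so the blocks of the moment problem \cite{FR} decouple. We shall use the following known result (see \cite[Lemma 3.1]{FBT}).

\begin{theorem}\label{bio}
Let $T>0$, and let $(\Lambda_k)$ be positive numbers with $\sum1/\Lambda_k<\infty$ and $\inf_k(\Lambda_{k+1}-\Lambda_k)>0$. Then $(e^{-\Lambda_kt})$ has a biorthogonal family in $L^2(0,T)$ whose $k$-th element has norm at most $C_{\varepsilon,T}e^{\varepsilon\Lambda_k}$, for every $\varepsilon>0$.
\end{theorem}

\section{Well-posedness and spectral properties}

\subsection{Functional framework}

The map $v\mapsto\sqrt\kappa\,x^{-\alpha/4}v(x^\kappa)$ is unitary on $L^2(0,1)$. It transforms the Bessel expression $\kappa^2(-v''+(\nu^2-\frac14)s^{-2}v)$ into $-(x^\alpha u_x)_x-\mu x^{\alpha-2}u$, and the Fourier--Bessel orthonormal basis into $(\Phi_k)$. The Friedrichs realization is the self-adjoint operator $\mathbf A$ with $\mathbf A\Phi_k=\lambda_k\Phi_k$. For $\alpha<1$ it is the realization used in \cite{ES}. Since $j_k=\pi k+O(1)$ and $j_{k+1}-j_k\to\pi$, we have
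\begin{equation}\label{gap}
j_k\asymp k,\qquad j_l-j_k\asymp l-k\quad(l>k).
\end{equation}
In particular, Theorem \ref{bio} applies to $(\lambda_k)$.

\subsection{Well-posedness}

The sequence $(\Phi_k(b))$ is bounded, by Lemma \ref{phase}(a) below. Thus $\delta_b$ belongs to the dual of $D(\mathbf A^{1/2})$, and \eqref{pb} has a unique variational solution in $C([0,T];L^2(0,1))\cap L^2(0,T;D(\mathbf A^{1/2}))$. It satisfies
\begin{equation}\label{duh}
\int_0^1u(T)\Phi_k\,dx=e^{-\lambda_kT}u_k^0+\Phi_k(b)\int_0^Te^{-\lambda_kt}h(T-t)\,dt.
\end{equation}

\subsection{Spectral analysis of $\mathbf A$}

Write $J_\nu=M\sin\vartheta$ and $Y_\nu=-M\cos\vartheta$ on $(0,\infty)$, with $M>0$, $\vartheta$ continuous and $\vartheta(0^+)=0$. The Wronskian identity gives $\vartheta'(s)=2/(\pi sM(s)^2)$, so $\vartheta(j_k)=k\pi$. As $s\to\infty$, one has $M(s)^2\sim2/(\pi s)$ and
\begin{equation}\label{asy}
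\vartheta(s)=s-\pi\beta+\frac as+\frac{a'}{s^3}+O(s^{-5}),\qquad \beta=\frac\nu2-\frac14,\quad a=\frac{4\nu^2-1}8,
\end{equation}
where $a'$ depends only on $\nu$ \cite[\S10.18]{DLMF}. Define
\[
\theta_k=\theta_k(\nu,y)=\frac1\pi\vartheta(yj_k),\qquad d_k=|\theta_k-m_k|,\qquad \tilde k=k+\beta,
\]
where $m_k$ is an integer nearest to $\theta_k$. For $\nu=1/2$ we have $\theta_k=ky$. The following lemma is proved in \ref{appA}.

\begin{lemma}\label{phase}
\begin{enumerate}[label=(\alph*)]
\item $|\Phi_k(b)|\asymp d_k$ and $\partial_y\theta_k\asymp k$.
\item Uniformly for $b\in\mathcal K$, with a bounded coefficient $\gamma'$ independent of $k$,
\[
\theta_k+\beta=y\tilde k+\frac{\gamma}{\tilde k}+\frac{\gamma'}{\tilde k^3}+O(k^{-5}),\qquad \gamma=\frac{(4\nu^2-1)(1-y^2)}{8\pi^2y}.
\]
\item For all $k\ge1$, $\nu\ge0$ and $y\in(0,1)$, one has $-\frac12<\partial_\nu\theta_k<0$. For fixed $y$, uniformly for bounded $\nu$,
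\[
\partial_\nu\theta_k\to-\frac{1-y}2\quad\text{and}\quad \theta_k-ky\to-(1-y)\beta\qquad(k\to\infty).
\]
\end{enumerate}
\end{lemma}

For a set $X$ of indices, let $B_X(z)=\prod_{l\in X}\frac{\lambda_l-z}{\lambda_l+z}$. This is a Blaschke product of the right half-plane.

\begin{lemma}\label{sig}
For $k\in\cV$, one has $\sqrt{\lambda_k}\,|\sigma_k|\asymp e^{\pi k}|B_\cZ(\lambda_k)|$.
\end{lemma}

\begin{proof}
The product formulas for $J_\nu$ and $I_\nu$ give $B_{\cV\cup\cZ}(\kappa^2s^2)=J_\nu(s)/I_\nu(s)$. Differentiating at $s=j_k$, we find
\[
\sigma_k=-\frac{I_\nu(j_k)}{j_kJ_\nu'(j_k)}\,B_\cZ(\lambda_k).
\]
Now use $I_\nu(s)\sim e^s/\sqrt{2\pi s}$, $|J_\nu'(j_k)|\sim\sqrt{2/(\pi j_k)}$ and $j_k=\pi k+O(1)$.
\end{proof}

\section{Resonant modes}\label{sec:res}

Let
\[
\cR^*=\{k\ge1:\ d_k<\tfrac14k^{-4}\},\qquad \cR=\cR^*\setminus\cZ.
\]
The elements of $\cR$ are called resonant. Note that $\cZ\subset\cR^*$.

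\begin{lemma}\label{sparse}
Let $\nu\ne1/2$. There is $\delta>0$, depending only on $\alpha,\mu,\mathcal K$, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item Any $k_1<k_2<k_3$ in $\cR^*$ satisfy $k_3\ge(1+\delta)^2k_1$.
\item If $\nu$ is rational, any $k<l$ in $\cR^*$ satisfy $l\ge(1+\delta)k$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both parts we may assume that the smallest index exceeds a large constant and that the largest is at most twice the smallest. The other cases are covered by decreasing $\delta$. Put $f(s)=ys+\gamma/s+\gamma'/s^3$. We have $|\gamma|\asymp1$, and Lemma \ref{phase}(b) gives
\begin{equation}\label{curve}
m_k+\beta=f(\tilde k)+O(k^{-4}),\qquad k\in\cR^*.
\end{equation}

(a) Consider the second divided difference
\[
D=\sum_{i=1}^3\frac{m_{k_i}}{\prod_{n\ne i}(k_i-k_n)}.
\]
Its denominators have modulus at least $1$. Hence, for some $\xi\in(\tilde k_1,\tilde k_3)$,
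\[
D=\tfrac12f''(\xi)+O(k_1^{-4})=\gamma\xi^{-3}+O(k_1^{-4}).
\]
For large $k_1$ this gives $0<|D|\lesssim k_1^{-3}$. The number $(k_2-k_1)(k_3-k_1)(k_3-k_2)D$ is then a nonzero integer, so $(k_3-k_1)^3\gtrsim k_1^3$.

(b) By \eqref{curve},
\[
\frac{m_k+\beta}{\tilde k}-\frac{m_l+\beta}{\tilde l}=\gamma(\tilde k^{-2}-\tilde l^{-2})+O(k^{-4}).
\]
For large $k$ the right side has modulus $\asymp(l-k)k^{-3}$. The left side is therefore a nonzero rational number, and its denominator is $O(k^2)$. Thus $l-k\gtrsim k$.
\end{proof}

We now define the blocks, which form a partition of $\cR$.

\smallskip\noindent\textbf{Case $\nu\ne1/2$.} Pair two resonant indices $k<l$ when $l<(1+\delta)k$. By Lemma \ref{sparse}, each index lies in at most one pair, paired indices are consecutive in $\cR$, and there are no pairs if $\nu$ is rational. The blocks are the pairs and the remaining singletons.

\smallskip\noindent\textbf{Case $\nu=1/2$.} Put $k,l\in\cR$ in the same block when $m_k/k=m_l/l$, and set $\delta=1$. Let $p/q$ be the reduced form of this fraction. Each element of the block is a multiple $k=iq$, with $0<d_k=i|qy-p|<\frac14k^{-4}$. So the block is finite and has the form
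\begin{equation}\label{mult}
G=\{q,2q,\dots,Lq\},\qquad d_{iq}=i\,d_q.
\end{equation}

Set $\rho_{kl}=\min(k,l)/\max(k,l)$ and $\omega(G,G')=\sum_{k\in G,\,l\in G'}\rho_{kl}^{3/2}$.

\begin{lemma}\label{blocks}
Indices $k<l$ in different blocks satisfy $l\ge(1+\delta)k$. Moreover,
\[
\sup_G\sum_{G'\ne G}\omega(G,G')^{1/2}\lesssim1.
\]
\end{lemma}

\begin{proof}
Number the blocks $G_1,G_2,\dots$ by increasing maxima. If $\nu\ne1/2$, the first claim holds by definition. The second follows from $\omega(G_i,G_{i'})\le4(1+\delta)^{-3|i-i'|/2}$.

Let $\nu=1/2$, $i<i'$ and $n=\max G_i$. The fractions $p/q$ and $p'/q'$ of $G_i$ and $G_{i'}$ are distinct, and both lie at distance less than $\frac14n^{-5}$ from $y$. Hence $1/(qq')<\frac12n^{-5}$, and so $\min G_{i'}=q'>2n^4$. This proves the first claim, and also $q'\ge2^{i'-1}$. Finally,
\[
\omega(G_i,G_{i'})\le n^{5/2}\sum_{r\ge1}(rq')^{-3/2}\lesssim (q')^{-7/8}\lesssim2^{-7i'/8},
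\]
which gives the second claim.
\end{proof}

If $l\ge(1+\delta)k$, then \eqref{gap} shows that $\lambda_k/\lambda_l$ is bounded away from $1$ and is $\lesssim\rho_{kl}^2$. Therefore
\begin{equation}\label{factor}
\Big|\frac{\lambda_l-\lambda_k}{\lambda_l+\lambda_k}\Big|\ge\exp(-C\rho_{kl}^{3/2})\qquad\text{whenever }\rho_{kl}\le(1+\delta)^{-1}.
\end{equation}

\section{Pointwise null controllability}

This section proves Theorems \ref{data} and \ref{crit}. By \eqref{duh}, the condition $u_k^0=0$ on $\cZ$ is necessary, and we assume it. Then $u(T)=0$ if and only if $v(t)=h(T-t)$ solves
\begin{equation}\label{MP}
\int_0^Tv(t)e^{-\lambda_kt}\,dt=c_k:=-\frac{e^{-\lambda_kT}u_k^0}{\Phi_k(b)},\qquad k\in\cV.\tag{MP}
\end{equation}
Let $H^2$ be the Hardy space of the right half-plane, with $\|F\|^2=\frac1{2\pi}\int_{\mathbb R}|F(i\xi)|^2d\xi$. The Laplace transform is unitary from $L^2(0,\infty;\mathbb C)$ onto $H^2$. The functions $r_k(z)=1/(z+\lambda_k)$ satisfy $\langle F,r_k\rangle=F(\lambda_k)$. If $F\in H^2$ vanishes at $\lambda_k$ for all $k\in X$, then $F/B_X$ belongs to $H^2$ and has the same norm. The following reduction goes back to Schwartz \cite{Sch}.

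\begin{lemma}\label{half}
$\mathbf c_T(u_0)\asymp\inf\{\|F\|:\ F\in H^2,\ F(\lambda_k)=c_k\text{ for all }k\in\cV\}$.
\end{lemma}

\begin{proof}
A solution of \eqref{MP}, extended by zero, gives such an $F$ with the same norm. Conversely, let $P(t)=\sum a_ke^{-\lambda_kt}$ be a finite sum. Theorem \ref{bio} on $(0,T_1)$ gives $|a_k|\lesssim e^{\lambda_kT_1/2}\|P\|_{L^2(0,T_1)}$. Summing term by term on $(T_1,\infty)$, we obtain $\|P\|_{L^2(0,\infty)}\lesssim\|P\|_{L^2(0,T)}$. If $F$ is the Laplace transform of $V$, the functional $P\mapsto\int_0^\infty VP\,dt$ thus has norm $\lesssim\|F\|$ for the norm of $L^2(0,T)$. It is represented by some $v\in L^2(0,T;\mathbb C)$ with $\|v\|\lesssim\|F\|$, and $\operatorname{Re}v$ solves \eqref{MP}.
\end{proof}

For a block $G$, let $E_G=\operatorname{span}\{r_k:k\in G\}$ and let $P_G$ be the orthogonal projection onto $E_G$. Then $P_GF$ is the unique element of $E_G$ that agrees with $F$ at the points $\lambda_k$, $k\in G$. The next lemma is an instance of the Carleson--Vasyunin theory of free interpolation \cite{Nik}. We include a direct proof.

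\begin{lemma}\label{riesz}
For $F\in H^2$ and $F_G,H\in E_G$:
\begin{enumerate}[label=(\alph*)]
\item $\|\sum_GF_G\|^2\lesssim\sum_G\|F_G\|^2$ and $\sum_G\|P_GF\|^2\lesssim\|F\|^2$;
\item $\|H\|\lesssim\|P_G(B_{\cR\setminus G}H)\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The Takenaka--Malmquist functions $e_k=\sqrt{2\lambda_k}\,r_kB_{\{l\in G:\,l<k\}}$, $k\in G$, form an orthonormal basis of $E_G$. They satisfy $|e_k(i\xi)|^2=2\lambda_k/(\xi^2+\lambda_k^2)$. For resonant $k<l$, splitting the integral at $|\xi|=\lambda_k$ and $|\xi|=\lambda_l$ gives
\[
|\langle e_k,e_l\rangle|\lesssim\sqrt{\lambda_k/\lambda_l}\,\big(1+\log(\lambda_l/\lambda_k)\big)\lesssim\rho_{kl}^{3/4}.
\]
Bounding the operator norm by the Hilbert--Schmidt norm, we get $\|P_GP_{G'}\|\lesssim\omega(G,G')^{1/2}$ for $G\ne G'$. The first inequality follows from Lemma \ref{blocks} and Schur's test. The second is its adjoint.

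(b) The map $H\mapsto P_G(B_{\cR\setminus G}H)$ is a contraction of $E_G$. In the coordinates $(H(\lambda_k))_{k\in G}$ it is diagonal, with entries $B_{\cR\setminus G}(\lambda_k)$. By \eqref{factor} and Lemma \ref{blocks}, its determinant has modulus at least
\[
\exp\Big(-C\sum_{G'\ne G}\omega(G,G')\Big)\gtrsim1.
\]
All its singular values are at most $1$, so the smallest is at least the modulus of the determinant.
\end{proof}

For $k\in\cV$ define
\[
Q_k(z)=2\lambda_k\sigma_kB_{\cV\setminus\{k\}}(z)\,r_k(z)=2\lambda_k\sigma_kB_\cV(z)\,r_k(-z).
\]
Then $Q_k\in H^2$ and $Q_k(\lambda_l)=\delta_{kl}$ for $l\in\cV$. Since $|B_\cV|=1$ on the imaginary axis, every finite $X\subset\cV$ satisfies
\begin{equation}\label{flip}
\Big\|\sum_{k\in X}c_kQ_k\Big\|=2\Big\|\sum_{k\in X}g_kr_k\Big\|.
\end{equation}
From $\langle r_k,r_l\rangle=1/(\lambda_k+\lambda_l)$ and Lemma \ref{sig}, we also have
\begin{equation}\label{size}
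S_T(u_0)^2=\sum_G\Big\|\sum_{k\in G}g_kr_k\Big\|^2,\qquad \|g_kr_k\|\asymp|B_\cZ(\lambda_k)|\,w_k|u_k^0|\le w_k|u_k^0|.
\end{equation}
For $k\notin\cR^*$, Lemma \ref{phase}(a) gives $w_k\lesssim k^4e^{\pi k-\lambda_kT}$. Hence the series
\begin{equation}\label{F0}
F_0=\sum_{k\in\cV\setminus\cR}c_kQ_k\quad\text{converges absolutely in $H^2$, and}\quad\|F_0\|\lesssim e^{-\lambda_1T}\|u_0\|.
\end{equation}

\subsection{Negative result}

Let $F\in H^2$ satisfy $F(\lambda_k)=c_k$ on $\cV$. The difference $F-F_0$ vanishes at $\lambda_k$ for $k\in\cV\setminus\cR$. So $F-F_0=B_{\cV\setminus\cR}\tilde F$, with $\|\tilde F\|=\|F-F_0\|$. For each block,
\[
\sum_{k\in G}c_kQ_k=B_{\cV\setminus G}H_G,\qquad H_G=\sum_{k\in G}2\lambda_k\sigma_kc_kB_{G\setminus\{k\}}r_k\in E_G.
\]
Both $F-F_0$ and $B_{\cV\setminus G}H_G$ equal $c_k$ at $\lambda_k$ for $k\in G$. Dividing by $B_{\cV\setminus\cR}(\lambda_k)\ne0$, we get
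\[
P_G\tilde F=P_G(B_{\cR\setminus G}H_G).
\]
By \eqref{flip}, \eqref{size} and Lemma \ref{riesz},
\[
4S_T(u_0)^2=\sum_G\|H_G\|^2\lesssim\sum_G\|P_G\tilde F\|^2\lesssim\|F-F_0\|^2.
\]
Lemma \ref{half} and \eqref{F0} now yield
\begin{equation}\label{low}
S_T(u_0)\lesssim\mathbf c_T(u_0)+e^{-\lambda_1T}\|u_0\|.
\end{equation}
In particular, $u_0$ is not null controllable if $S_T(u_0)=\infty$.

We turn to the lower bound in Theorem \ref{crit}. If \eqref{H1} fails, both sides are infinite. Otherwise take $u_0=\Phi_k$. Every interpolating $F$ is divisible by $B_{\cV\setminus\{k\}}$, and the quotient takes the value $c_k\sigma_k$ at $\lambda_k$. Thus $\|F\|\ge\sqrt{2\lambda_k}\,|c_k\sigma_k|\asymp w_k$, and $\mathbf C(T,b)\gtrsim\sup_kw_k$.

\subsection{Positive result}

Assume $S_T(u_0)<\infty$. Apply \eqref{flip} and Lemma \ref{riesz}(a) to finite unions of blocks. They show that the series
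\[
F=F_0+\sum_G\ \sum_{k\in G}c_kQ_k
\]
converges in $H^2$, with $\|F-F_0\|\lesssim S_T(u_0)$. Since $F(\lambda_k)=c_k$ on $\cV$, Lemma \ref{half} gives
\begin{equation}\label{up}
\mathbf c_T(u_0)\lesssim S_T(u_0)+e^{-\lambda_1T}\|u_0\|.
\end{equation}
With \eqref{low}, this proves the characterization in Theorem \ref{data} and the estimate \eqref{equiv}.

For the upper bound in Theorem \ref{crit}, assume \eqref{H1}. We claim that every block satisfies
\begin{equation}\label{one}
\sum_{k\in G}w_k^2\lesssim\sup_kw_k^2.
\end{equation}
This is clear if $\nu\ne1/2$. If $\nu=1/2$, then $\lambda_k=\kappa^2\pi^2k^2$, and $d_k\ge d_q$ on the block \eqref{mult}. With $n=k-q$, we obtain
\[
w_k\lesssim w_q\,e^{\pi n-\kappa^2\pi^2T_1n^2},
\]
and \eqref{one} follows by summing over $n\ge0$. Now \eqref{size}, \eqref{one} and the Cauchy--Schwarz inequality give $S_T(u_0)\lesssim\|u_0\|\sup_kw_k$. Since $e^{-\lambda_1T}\lesssim w_1$, estimate \eqref{up} completes the proof of Theorem \ref{crit}.

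\subsection{Diagonal form of the criterion}

It remains to prove the last assertion of Theorem \ref{data}. The part of \eqref{diag} with $k\notin\cR$ always converges, so only resonant indices matter.

Let $\nu\in\mathbb Q\setminus\{1/2\}$. The blocks are singletons. Since $\cZ\subset\cR^*$, Lemma \ref{sparse}(b) and \eqref{factor} give $|B_\cZ(\lambda_k)|\gtrsim1$ for $k\in\cR$. By \eqref{size}, $S_T(u_0)^2\asymp\sum_{k\in\cR}w_k^2(u_k^0)^2$.

Let $\nu=1/2$, with \eqref{H1} and $T_0<\infty$. Here constants may depend on $b$ and $T$. Choose an integer $i_0$ with $i_0^2T\ge2(T_0+1)$. If $k=iq$ lies in a block \eqref{mult} and $i\ge i_0$, then
\[
d_k^{-1}\le d_q^{-1}\le Ce^{(T_0+1)\lambda_q}\le Ce^{\lambda_kT/2}.
\]
The sum of $w_k$ over all these indices is therefore finite. Deleting them affects neither the convergence of \eqref{diag} nor, by \eqref{size}, the finiteness of $S_T(u_0)$. In what remains of a block, the Gram matrix of the unit vectors $\sqrt{2\lambda_k}\,r_k$ is a principal submatrix of the fixed positive definite matrix $\big(2ii'/(i^2+i'^2)\big)_{1\le i,i'<i_0}$. So $\|\sum g_kr_k\|^2$ is comparable to $\sum\|g_kr_k\|^2$, uniformly in the block. By \eqref{size}, Theorem \ref{data} is proved.

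\begin{remark}\label{profile}
Theorem \ref{crit} does not hold for general scalar actuators. Replace $\delta_b$ by the profile with Fourier coefficients $e^{\pi k-\lambda_kT}$, so that $w_k=1$ for all $k$. Lemma \ref{half} and \eqref{flip} remain valid. A finite sum $\sum c_kQ_k$ is the interpolant of least norm, because it is orthogonal to $B_\cV H^2$. The datum $\sum_{k=n}^{2n}\operatorname{sgn}(\sigma_k)\Phi_k$ has $g_k\asymp n$ for $n\le k\le2n$. Its cost is thus $\asymp n$, while its norm is $\sqrt{n+1}$, and null controllability fails.
\end{remark}

\section{Values of the minimal time}

This section proves Theorems \ref{dich} and \ref{fixed}. The map $\nu\mapsto\mu=\mu(\alpha)-\kappa^2\nu^2$ is a locally Lipschitz homeomorphism of $[0,\infty)$ onto $(-\infty,\mu(\alpha)]$. We may therefore use $\nu$ as the parameter.

\subsection{Rational and quadratic positions}

\begin{proof}[Proof of Theorem \ref{fixed}(i)]
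Suppose that $kd_k\to0$ along a subsequence, and set $\xi_k=m_k+\beta-y\tilde k$. By Lemma \ref{phase}(b), along this subsequence,
\[
k\xi_k\to\gamma\ne0.
\]
If $y=p/q$, then $q\xi_k$ lies in the coset $\mathbb Z+(q-p)\beta$. It cannot tend to zero through nonzero values, so we have a contradiction.

If $y$ is quadratic and $\nu\in\mathbb Q(y)$, denote conjugation in $\mathbb Q(y)$ by a star. Since $m_k/k\to y$, we have $\xi_k^*/k\to y-y^*$. Hence $\xi_k\xi_k^*\to\gamma(y-y^*)$. The numbers $\xi_k\xi_k^*$ are rational with a common denominator, so their limit is rational. But this limit is a nonzero algebraic multiple of $\pi^{-2}$, which contradicts the transcendence of $\pi$.

Thus $\liminf kd_k>0$, and $\cR^*$ is finite. Lemma \ref{phase}(a) and Theorem \ref{data} give the conclusions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dich}(i)]
If $\nu=1/2$, then $q\in\cZ$. So \eqref{H1} forces $\nu\ne1/2$, and then $T_0=0$ by Theorem \ref{fixed}(i).

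Let $E$ be the set of $\nu$ for which \eqref{H1} fails, that is, for which some $\theta_k$ is an integer. Each $\theta_k$ is continuous and strictly decreasing in $\nu$, so it contributes finitely many points to any bounded set. Hence $E$ is countable. An accumulation point $\nu$ of $E$ is a limit of points $\nu_n$ with $\theta_{k_n}(\nu_n,y)\in\mathbb Z$ and $k_n\to\infty$. By Lemma \ref{phase}(c), the integers $pk_n-q\theta_{k_n}(\nu_n,y)$ tend to $(q-p)(\nu/2-1/4)$. This number is therefore an integer, and the closure of $E$ is countable.

If $0<|\nu-\frac12|\le2/q$, integrating the bounds on $\partial_\nu\theta_k$ gives $0<|\theta_k-kp/q|<1/q$. So $\theta_k\notin\mathbb Z$ for all $k$.

Finally, let $\nu\in\{\frac32,\frac52,\dots\}$. We use a standard Lindemann argument; much stronger statements on these zeros, conditional on Schanuel's conjecture, are in \cite{BKKP}. The closed form of the Hankel functions of half-integer order \cite[\S10.49]{DLMF} gives $e^{2i\vartheta(s)}=e^{2is}R(s)$ for $s>0$, where $R$ is a rational function with coefficients in $\mathbb Q(i)$. The rational function
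\[
\frac{R(qs)^p}{R(ps)^q}=\exp\big(2i[p\vartheta(qs)-q\vartheta(ps)]\big)
\]
is not constant, because by \eqref{asy} the bracket equals $(q-p)\pi\beta+a(p/q-q/p)/s+O(s^{-3})$, with $a\ne0$. Suppose $k\in\cZ$ and put $s=j_k/q$. Then $qs$ and $ps$ are zeros of $J_\nu$, so this rational function equals $1$ at $s$. Hence $s$ is algebraic, and so is $e^{-2iqs}=R(qs)$. This contradicts the Hermite--Lindemann theorem.
\end{proof}

\subsection{Irrational positions and the critical time}

We need the following lemma, which is proved in \ref{appB}.

\begin{lemma}\label{nest}
Let $I$ be a compact interval of positive length. Let $f_k\in C^1(I)$ satisfy $c\le|f_k'|\le Ck$, with $c,C>0$ independent of $k$. Assume that every subinterval of positive length meets $f_k^{-1}(\mathbb Z)$ for infinitely many $k$. Put $D_k=\operatorname{dist}(f_k,\mathbb Z)$.
\begin{enumerate}[label=(\alph*)]
\item The set where some $D_k$ vanishes is countable. The set where $D_k<e^{-k}$ infinitely often has Hausdorff dimension zero.
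\item The set where $D_k<e^{-k^3}$ infinitely often is residual in $I$.
\item If $\psi_k>0$ and $k\psi_{k+1}/\psi_k\to0$, then $1\le\liminf_kD_k/\psi_k\le2$ at uncountably many points of $I$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorems \ref{dich}(ii) and \ref{fixed}(ii)]
We apply Lemma \ref{nest} to $f_k=\theta_k$, on an arbitrary compact parameter interval.

If $\nu$ is fixed and $y$ varies, both hypotheses follow from $\partial_y\theta_k\asymp k$. The conclusions transfer to $b$, since $b\mapsto y$ is a diffeomorphism of $(0,1)$.

If $y$ is a fixed irrational and $\nu$ varies, the derivative bounds follow from Lemma \ref{phase}(c). By the same lemma, the image of $[\nu_1,\nu_2]$ under $\theta_k$ is an interval with endpoints
\[
ky-(1-y)(\nu_i/2-1/4)+o(1),\qquad i=1,2.
\]
The sequence $(ky)$ is equidistributed modulo $1$, so this interval contains an integer for infinitely many $k$.

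Recall that $|\Phi_k(b)|\asymp d_k$ at each value of the parameters. Statements (a) and (b) of the theorems now follow from parts (a) and (b) of the lemma. For (c), take
\[
\psi_k=\exp\big(-\tau\kappa^2\pi^2k^2\pm k^{3/2}\big),
\]
and discard the countably many parameters at which \eqref{H1} fails. Since $\lambda_k=\kappa^2\pi^2k^2+O(k)$, the remaining points given by Lemma \ref{nest}(c) have $T_0=\tau$. At $T=\tau$ they satisfy
\[
w_k=\frac{\psi_k}{d_k}\,e^{\mp k^{3/2}+O(k)}.
\]
This sequence is bounded for the upper sign and unbounded for the lower sign. Theorem \ref{crit} concludes the proof.
\end{proof}

\appendix
\section{Proof of Lemma \ref{phase}}\label{appA}

(a) On any half-line $s\ge s_0>0$, the functions $\sqrt s\,M(s)$ and $\vartheta'(s)$ lie between positive constants. The claims follow from
\[
\Phi_k(b)=\sqrt{2\kappa}\,b^{\frac{1-\alpha}2}\frac{M(yj_k)}{M(j_k)\vartheta'(j_k)}\sin(\pi\theta_k),\qquad \partial_y\theta_k=\frac{j_k}\pi\vartheta'(yj_k).
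\]

(b) McMahon's expansion \cite[\S10.21(vi)]{DLMF} reads
\[
j_k=\pi\tilde k-\frac a{\pi\tilde k}+\frac{a''}{\tilde k^3}+O(k^{-5}),
\]
where $a''$ depends only on $\nu$. Insert $s=yj_k$ in \eqref{asy} and divide by $\pi$. Apart from the constant $-\beta$, only odd powers of $\tilde k$ occur. The coefficient of $1/\tilde k$ is $a(1/y-y)/\pi^2=\gamma$.

(c) Let $K_0$ be the Macdonald function, and set
\[
N(s)=\int_0^\infty K_0(2s\sinh t)\cosh(2\nu t)\,dt,\qquad W(s)=\int_0^\infty K_0(2s\sinh t)e^{-2\nu t}\,dt.
\]
The formulas of Nicholson and Watson \cite[\S13.73]{Wat} state that
\[
M^2=\frac8{\pi^2}N,\qquad J_\nu\,\partial_\nu Y_\nu-Y_\nu\,\partial_\nu J_\nu=-\frac4\pi W.
\]
The left side of the second formula is $M^2\partial_\nu\vartheta$. Hence $\vartheta'=\pi/(4sN)$ and $\partial_\nu\vartheta=-\pi W/(2N)$. Differentiating $\vartheta(j_k)=k\pi$ gives $\partial_\nu j_k=2j_kW(j_k)>0$. Therefore
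\[
\partial_\nu\theta_k=-\frac{W(yj_k)-W(j_k)}{2N(yj_k)}.
\]
As $K_0$ is positive and strictly decreasing, $0<W(j_k)<W(yj_k)\le N(yj_k)$. This proves $-\frac12<\partial_\nu\theta_k<0$.

Substitute $r=2s\sinh t$ in $2sN(s)$ and $2sW(s)$. For $s\ge1$ and $\nu\le\bar\nu$, the new integrands are bounded by $K_0(r)(1+r)^{2\bar\nu}$. As $s\to\infty$ they tend to $K_0(r)$, uniformly in $\nu\le\bar\nu$. So both quantities tend to $\int_0^\infty K_0=\pi/2$, uniformly in $\nu\le\bar\nu$. Since $j_k$ increases with $\nu$, it tends to infinity uniformly, and we get $\partial_\nu\theta_k\to-(1-y)/2$. Integrating from $\nu=1/2$, where $\theta_k=ky$, gives the last limit. \qed

\section{Proof of Lemma \ref{nest}}\label{appB}

(a) Each $f_k$ is strictly monotone, with a range of length $O(k)$. So $D_k$ has finitely many zeros, and $\{D_k<e^{-k}\}$ consists of $O(k)$ intervals of length $O(e^{-k})$. The claim follows because $\sum_kke^{-sk}<\infty$ for every $s>0$.

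(b) For each $n$, the set $\bigcup_{k\ge n}\{D_k<e^{-k^3}\}$ is open and dense in $I$.

(c) We use nested intervals, as in the classical construction of numbers with a prescribed order of approximation. Choose $n_0$ such that $|I|\ge\psi_{n_0}/(Cn_0)$ and, for all $n\ge n_0$,
\[
\psi_{n+1}\le\psi_n\le\tfrac14,\qquad 18\,Cn\,\psi_{n+1}\le c\,\psi_n.
\]
Call a closed interval $J\subset I$ \emph{$n$-admissible} if $|J|\ge\psi_n/(Cn)$ and $D_k\ge\psi_k$ on $J$ for $n_0<k\le n$. The interval $I$ is $n_0$-admissible.

Let $J$ be $n$-admissible, and let $J'$ be its closed left or right third. Let $l>n$ be the first index such that $D_l<\psi_l$ somewhere on $J'$; it exists by hypothesis. The interval $f_l(J')$ meets $(m-\psi_l,m+\psi_l)$ for some integer $m$, and its length is at least $c\psi_n/(3Cn)\ge6\psi_l$. It therefore contains $[m+\psi_l,m+2\psi_l]$ or $[m-2\psi_l,m-\psi_l]$.

Let $J''\subset J'$ be the preimage of that interval. Then $|J''|\ge\psi_l/(Cl)$, and $\psi_l\le D_l\le2\psi_l$ on $J''$. By the minimality of $l$, the interval $J''$ is $l$-admissible.

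Iterating, each infinite sequence of choices between left and right gives a point of $I$, and distinct sequences give distinct points. At each such point, $D_k\ge\psi_k$ for all $k>n_0$, and $D_k\le2\psi_k$ for infinitely many $k$. \qed

\begin{thebibliography}{99}

\bibitem{AS} B. Allal, J. Salhi, \emph{Pointwise controllability for degenerate parabolic equations by the moment method}, J. Dyn. Control Syst. 26 (2020), 349--362.

\bibitem{ABGT} F. Ammar Khodja, A. Benabdallah, M. Gonz\'alez-Burgos, L. de Teresa, \emph{Minimal time for the null controllability of parabolic systems: the effect of the condensation index of complex sequences}, J. Funct. Anal. 267 (2014), 2077--2151.

\bibitem{BBM} A. Benabdallah, F. Boyer, M. Morancey, \emph{A block moment method to handle spectral condensation phenomenon in parabolic control problems}, Ann. H. Lebesgue 3 (2020), 717--793.

\bibitem{BKKP} G. Binyamini, A. Kiro, G. Kozma, J. Pila, \emph{Counting Bessel zeros and applications}, arXiv:2610.28477.

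\bibitem{Dol} S. Dolecki, \emph{Observability for the one-dimensional heat equation}, Studia Math. 48 (1973), 291--305.

\bibitem{ES} S. Eddargani, A. Sbai, \emph{Minimal time of the pointwise controllability for degenerate singular operators and related numerical results via B-splines}, arXiv:2405.04930.

\bibitem{FR} H. O. Fattorini, D. L. Russell, \emph{Exact controllability theorems for linear parabolic equations in one space dimension}, Arch. Ration. Mech. Anal. 43 (1971), 272--292.

\bibitem{FBT} E. Fern\'andez-Cara, M. Gonz\'alez-Burgos, L. de Teresa, \emph{Boundary controllability of parabolic coupled equations}, J. Funct. Anal. 259 (2010), 1720--1758.

\bibitem{JP} B. Jacob, J. R. Partington, \emph{On controllability of diagonal systems with one-dimensional input space}, Systems Control Lett. 55 (2006), 321--328.

\bibitem{Jar} V. Jarn\'ik, \emph{\"Uber die Gitterpunkte auf konvexen Kurven}, Math. Z. 24 (1926), 500--518.

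\bibitem{Let} C. Letrouit, \emph{From internal to pointwise control for the 1D heat equation and minimal control time}, arXiv:2002.02398.

\bibitem{LPT} H. Lhachemi, C. Prieur, E. Tr\'elat, \emph{Null-controllable data for cascade heat equations: almost sharp spectral spaces and modal critical times}, arXiv:2610.14134.

\bibitem{Lis} P. Lissy, \emph{The cost of the control in the case of a minimal time of control: the example of the one-dimensional heat equation}, J. Math. Anal. Appl. 451 (2017), 497--507.

\bibitem{Nik} N. K. Nikol'skii, \emph{Treatise on the Shift Operator}, Springer, Berlin, 1986.

\bibitem{DLMF} F. W. J. Olver et al. (eds.), \emph{NIST Handbook of Mathematical Functions}, Cambridge University Press, 2010.

\bibitem{Sch} L. Schwartz, \emph{\'Etude des sommes d'exponentielles r\'eelles}, Hermann, Paris, 1943.

\bibitem{WKGC} J. Wang, T. Kakehi, F. Gonzalez, J. Christensen, \emph{The snapshot problem for the Euler--Poisson--Darboux equation}, arXiv:2507.13257.

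\bibitem{Wat} G. N. Watson, \emph{A Treatise on the Theory of Bessel Functions}, 2nd ed., Cambridge University Press, 1944.

\end{thebibliography}
\end{document}
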